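# The Penalty of the Exact Bayes Factor in Segmented Line Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Schwarz type criteria for the number of change-points charge $d\log n$ per change-point, and the choice of $d$ is often supported by an approximation to the Bayes factor. In segmented line regression this reasoning has led to $d=4$ without the continuity constraint and to $d=3$ with it. We determine what the Bayes factor itself charges. For a regular design and a fixed positive prior density, a true jump costs $4\log n$. A superfluous change-point costs only $\frac43\log n$ in the unconstrained model and $\frac23\log n$ in the constrained model. The probabilities of over-fitting are $n^{-2/3+o(1)}$ and $n^{-1/3+o(1)}$, respectively. We also find the exact coefficients when the design thins out at an endpoint and when the prior discourages short segments. They always remain below those of the traditional BIC. For equally spaced designs, we show that the normalized Bayes factors converge jointly to explicit functionals of Brownian motions.

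**Keywords:** Bayes factor; Bayes Information Criterion; Joinpoint regression; Segmented line regression; Singular model

## 1 Introduction

Schwarz (1978) obtained the Bayes Information Criterion (BIC) by expanding the marginal likelihood of a regular model, in which each parameter costs $\log n$. Change-point models are not regular, and the appropriate cost of a change-point is less clear. In segmented line regression one usually minimizes
$$BIC_d(k)=\log(RSS_k/n)+dk\,\frac{\log n}{n},$$
where $RSS_k$ is the residual sum of squares with $k$ change-points. Counting parameters gives $d=3$ when the segments are unconstrained, and $d=2$ in the continuous joinpoint model of Kim et al. (2000). Consistency results for criteria of this kind go back to Yao (1988) and Liu et al. (1997); see also Zheng et al. (2022).

A second line of work returns to the Bayes factor. For changes in a normal mean, Zhang and Siegmund (2007) derived a modified BIC that is harsher than the traditional one. Related approximations are given by Shen and Ghosh (2011), Hannart and Naveau (2012) and Grønneberg et al. (2026). Kim and Kim (2016) carried the argument of Zhang and Siegmund over to segmented lines. This led them to $BIC_4$ for the unconstrained model, which they proved consistent, and to $BIC_3$ for the constrained model. They also reported that the modified BIC is sensitive to the configuration of the $x$ values, and suggested that the Bayes factor itself might be difficult to analyze.

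An expansion around well separated, identifiable change-points describes change-points that are present. Over-fitting is decided by the cost of change-points that are absent. We therefore ask what the exact Bayes factor charges for a superfluous change-point, and where the posterior puts it. For a regular design and a fixed positive prior density, the coefficients of $\log n$ are as follows.

| Model | True jump | True kink | Superfluous | Traditional BIC | Kim and Kim |
|---|---|---|---|---|---|
| Unconstrained | 4 | 8/3 | **4/3** | 3 | 4 |
| Constrained | – | 2 | **2/3** | 2 | 3 |

The small values arise because the data carry no information about the slope of a segment of length $h$ when $nh^3$ is small. Such a segment can be attached to an endpoint or to a true change-point using only one new change-point. Its length then costs a prior factor $n^{-1/3}$, and its slope costs nothing. Without the continuity constraint, its level costs another factor $n^{-1/3}$.

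Bayesian selection of joinpoints was developed by Tiwari et al. (2005) and Martinez-Beneito et al. (2011). Consistency of Bayesian selection was proved for step functions by Lian (2010) and Du et al. (2016), and was studied for piecewise regression by Guha and Datta (2021). Hutter (2006) remarked that spurious steps tend to sit next to existing boundaries. Edwards (2026) discusses the cost of a knot at a given position under a $g$-prior. The principle that a singular marginal likelihood is governed by the prior mass of small neighborhoods of the truth is due to Watanabe (2009); see also Drton and Plummer (2017). That theory requires analyticity in the parameters, which fails here. To our knowledge, the exponents for superfluous change-points, the error rates and the limit laws below are new.

Section 2 gives the penalties and the over-fitting probability for the unconstrained model, and Section 3 gives the limit distribution. Section 4 treats the constrained model, and Section 5 contains a discussion. The lemmas are proved in the Appendix.

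## 2 Bayes Factors and Their Penalties: Unconstrained Model

Let $y_i=f_0(x_i)+\epsilon_i$ for $i=1,\dots,n$, where $0<x_i\le1$ and the $\epsilon_i$ are independent $N(0,\sigma_0^2)$. We choose units so that $\sigma_0=1$, although the procedure treats the variance as unknown. Let $\mathcal D_k$ be the set of $\mathbf t=(t_1,\dots,t_k)$ with $0=t_0<t_1<\dots<t_k<t_{k+1}=1$. The model with $k$ change-points consists of the functions
$$f(x)=a_j+b_jx\quad\text{if } t_j<x\le t_{j+1}\qquad(j=0,\dots,k).\tag{1}$$
We call the $t_j$ *knots* and write $\theta$ for the vector of coefficients.

The true function $f_0$ is fixed. It has change-points $\tau_1<\dots<\tau_{\kappa_0}$ in $(0,1)$, and we set $\tau_0=0$ and $\tau_{\kappa_0+1}=1$. On $(\tau_r,\tau_{r+1}]$ it equals $p_r(x)=a_r^0+b_r^0x$, where $p_{r-1}\ne p_r$. We call $\tau_r$ a *jump* if $p_{r-1}(\tau_r)\neq p_r(\tau_r)$ and a *kink* otherwise. Let $J$ be the number of jumps. We consider $0\le k\le K$ for a fixed $K>\kappa_0$.

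Norms and inner products of functions are those of their vectors of values at $x_1,\dots,x_n$. The number of design points in $I$ is $N(I)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

**Assumption 1.** There are $\alpha\ge1$ and $C_0\ge 1$ such that, with $\mu(I)=\int_I\alpha x^{\alpha-1}dx$, for large $n$ and all intervals $I\subset[0,1]$,
$$C_0^{-1}n\mu(I)-C_0\log n\le N(I)\le C_0n\mu(I)+C_0\log n .$$
For each jump $\tau_r$, the values of $t$ that split the design in the same way as $\tau_r$ form an interval of length at least $n^{-1}(\log n)^{-C_0}$.

Regular designs have $\alpha=1$. The assumption holds for $x_i=(i/n)^{1/\alpha}$. By Bernstein's inequality and the Borel–Cantelli lemma, it also holds almost surely for a sample from a density lying between two positive multiples of $x^{\alpha-1}$. Probabilities are conditional on the design.

**Assumption 2.** For some $\gamma\ge1$, the prior $\Pi_k$ of $(\mathbf t,\theta)$ has density
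$$\pi_k(\mathbf t,\theta)\prod_{j=0}^k(t_{j+1}-t_j)^{\gamma-1}.$$
Here $\pi_k$ does not depend on $n$, is continuous and positive for $\mathbf t$ in the closure of $\mathcal D_k$ and all $\theta$, and satisfies $\pi_k\le C\prod_l(1+\theta_l^2)^{-1}$. Independently, $\sigma$ has the prior $d\sigma/\sigma$.

Any nondegenerate normal prior for $\theta$ is allowed. Uniformly distributed knots have $\gamma=1$, and the even-numbered order statistics of Green (1995) have $\gamma=2$. Both assumptions are in force throughout the paper.

After $\sigma$ is integrated out, the marginal likelihood is, up to a factor that does not depend on $k$,
$$L_k=\int\|y-f\|^{-n}\,d\Pi_k .$$
Put $BF_k=L_k/L_{\kappa_0}$ and $\hat\kappa=\operatorname{argmax}_{k\le K}L_k$. Define
$$\lambda=\min\Big\{\frac\gamma\alpha,\ \frac{\gamma+1}{\alpha+2},\ 1\Big\},\qquad \Lambda_k=1+2J+\tfrac43(\kappa_0-J)+\lambda(k-\kappa_0),\tag{2}$$
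$$v(h)=\min\{1,(nh^\alpha)^{-1/2}\}\,\min\{1,(nh^{\alpha+2})^{-1/2}\}.\tag{3}$$
The two factors in $v(h)$ are the accuracies with which the level and the slope of a segment of length $h$ are determined near the origin.

For a function $f$ of the form (1), write
$$g=f-f_0,\qquad \ell(g)=\langle\epsilon,g\rangle-\tfrac12\|g\|^2,\qquad Z_k=\int_{\|g\|\le\log n}e^{\ell(g)}\,d\Pi_k .$$
Call $R\in[1,\log n]$ *admissible* if $N(I)\ge C_0^{-1}n\mu(I)-R^2$ for all intervals $I$. For large $n$, the value $R=\log n$ is admissible. When $x_i=i/n$, every $R\in[1,\log n]$ is admissible.

We need three lemmas, each valid for large $n$. The first describes the functions that are close to $f_0$.

**Lemma 1.** *Let $R$ be admissible and $\|g\|\le R$. Call the segment of $f$ having the longest overlap with $(\tau_r,\tau_{r+1}]$ the $r$th principal segment, with ties broken to the left.*

*(i) The coefficients of the $r$th principal segment are within $CRn^{-1/2}$ of those of $p_r$. The principal segments are distinct, and hence $k\ge\kappa_0$.*

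*(ii) Among the knots separating principal segments $r-1$ and $r$, there is one, $s_r$, with $|s_r-\tau_r|\le CR^2/n$ if $\tau_r$ is a jump and $|s_r-\tau_r|\le CRn^{-1/3}$ if it is a kink.*

We call the other $m=k-\kappa_0$ segments *superfluous* and denote their lengths by $\mathbf h=(h_1,\dots,h_m)$.

**Lemma 2.** *Let $k=\kappa_0+m$ with $m\ge0$.*

*(i) For admissible $R$ and Borel $\mathcal H\subset(0,1)^m$,*
$$\Pi_k(\|g\|\le R,\ \mathbf h\in\mathcal H)\le CR^Cn^{-\Lambda_{\kappa_0}}\int_{\mathcal H}\prod_{i=1}^mh_i^{\gamma-1}v(h_i)\,d\mathbf h .$$
*In particular, $\Pi_k(\|g\|\le\log n)\le n^{-\Lambda_k}(\log n)^C$.*

*(ii) $\Pi_k(\|g\|\le1/\log n)\ge n^{-\Lambda_k}(\log n)^{-C}$.*

*(iii) For each $A\in(0,4]$ there is a function $\psi$ with two linear pieces, vanishing for $x>(\log n)^{-4}$, such that $\|\psi\|^2=A\log n$ and*
$$\Pi_{\kappa_0+1}(\|g-\psi\|\le1/\log n)\ge n^{-\Lambda_{\kappa_0+1}}(\log n)^{-C}.$$

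Let $P_I$ be the projection onto the vectors that are linear in $x$ on $I$ and zero elsewhere. Define the event
$$E_n=\Big\{\max_I\|P_I\epsilon\|^2\le25\log n,\quad \big|\|\epsilon\|^2/n-1\big|\le n^{-1/3}\Big\},$$
where the maximum is over all intervals.

**Lemma 3.** *(i) Both $P(\max_I\|P_I\epsilon\|^2>9\log n)$ and $P(E_n^c)$ are $O(n^{-2})$. On $E_n$, we have $|\langle\epsilon,\varphi\rangle|\le C\|\varphi\|\sqrt{\log n}$ for every $\varphi$ with at most $2K+1$ linear pieces.*

*(ii) Uniformly on $E_n$, the ratio $\|\epsilon\|^n/\|y-f\|^n$ equals $(1+o(1))e^{\ell(g)}$ when $\|g\|\le\log n$, and is at most $e^{-(\log n)^2/4}$ otherwise. Thus*
$$\|\epsilon\|^nL_k=(1+o(1))Z_k+O\big(e^{-(\log n)^2/4}\big).\tag{4}$$

*(iii) For fixed $g$, we have $Ee^{\ell(g)}=1$. If $\|g\|^2\ge4u>0$, then $E[e^{\ell(g)};\ \ell(g)\le u]\le e^{-\|g\|^2/32}$.*

**Theorem 1.** *For $k<\kappa_0$, $BF_k$ tends to zero in probability faster than any power of $n$. For $\kappa_0\le k\le K$,*
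$$-2\log L_k=n\log\|y-f_0\|^2+\Big\{2+4J+\tfrac83(\kappa_0-J)+2\lambda(k-\kappa_0)\Big\}\log n+O_p(\log\log n).$$
*In particular, when $\alpha=\gamma=1$,*
$$-2\log BF_k=\tfrac43(k-\kappa_0)\log n+O_p(\log\log n).$$

**Proof.** Let $k\ge\kappa_0$. On $E_n$, Lemma 3(i) shows that $\ell(g)\ge-1$ whenever $\|g\|\le1/\log n$. Lemmas 2 and 3(iii) therefore give
$$Z_k\ge n^{-\Lambda_k}(\log n)^{-C}\ \text{ on }E_n,\qquad EZ_k\le n^{-\Lambda_k}(\log n)^{C}.\tag{5}$$
By Markov's inequality, $\log Z_k=-\Lambda_k\log n+O_p(\log\log n)$. For $k<\kappa_0$, Lemma 1 gives $Z_k=0$. Both claims now follow from (4). ∎

The same exponent determines how often the Bayes factor selects too many change-points.

**Theorem 2.** *We have $P(\hat\kappa<\kappa_0)=O(n^{-2})$ and*
$$P(\hat\kappa>\kappa_0)=n^{-\lambda+o(1)}.$$

**Proof.** On $E_n$, (4) and (5) exclude $\hat\kappa<\kappa_0$ for large $n$. They also show that $\hat\kappa=k>\kappa_0$ requires $Z_k\ge n^{-\Lambda_{\kappa_0}}(\log n)^{-C}$. By Markov's inequality, this has probability at most $n^{-\lambda}(\log n)^C$. Since $\lambda\le1$, the upper bounds follow.

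For the lower bound, fix $0<\delta<1$ and take $\psi$ from Lemma 2(iii) with $A=2(\lambda+\delta)$. Let $Q$ be the law under which $\epsilon-\psi$ is standard normal. Then $dQ/dP=e^{\ell(\psi)}$, and under $Q$,
$$\ell(\psi)=(\lambda+\delta)\log n+O_p(\sqrt{\log n}).$$
Also $Q(E_n)\to1$, by Lemma 3(i) applied to $\epsilon-\psi$ and the bound $\|\psi\|\le2\sqrt{\log n}$.

On $E_n$, if $g=\psi+\varphi$ with $\|\varphi\|\le1/\log n$, then
$$\ell(g)=\ell(\psi)+\langle\epsilon-\psi,\varphi\rangle-\tfrac12\|\varphi\|^2\ge\ell(\psi)-1 .$$
Hence $Z_{\kappa_0+1}\ge n^{-\Lambda_{\kappa_0}+\delta/2}$ with $Q$-probability tending to one.

Now let $k=\kappa_0$ and $\|g\|\le\log n$. Every segment is then principal, so $|g|\le Cn^{-1/2}\log n$ on the support of $\psi$. This support contains at most $Cn(\log n)^{-4}$ design points, and thus $\langle\psi,g\rangle=o(1)$ uniformly. Since $E_Qe^{\ell(g)}=e^{\langle\psi,g\rangle}$, we get $E_QZ_{\kappa_0}\le n^{-\Lambda_{\kappa_0}}(\log n)^C$.

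By (4), $Q(\hat\kappa>\kappa_0)\to1$. Consequently, for large $n$,
$$P(\hat\kappa>\kappa_0)\ge E_Q\big[e^{-\ell(\psi)};\ \hat\kappa>\kappa_0,\ \ell(\psi)\le(\lambda+2\delta)\log n\big]\ge\tfrac12n^{-\lambda-2\delta}.$$
As $\delta$ is arbitrary, the proof is complete. ∎

**Remark.** Suppose that $x_i=i/n$, $\gamma=1$ and $J=\kappa_0$. The proof of Theorem 2 of Kim and Kim (2016) shows that $n\log(RSS_{\kappa_0}/RSS_{\kappa_0+1})=o_p(\log n)$. Hence $n\{BIC_d(\kappa_0+1)-BIC_d(\kappa_0)\}$ agrees with $-2\log BF_{\kappa_0+1}$ to first order only for $d=4/3$. The choice $d=4$ understates this Bayes factor by a factor $n^{4/3+o_p(1)}$.

## 3 Limit Distribution: Unconstrained Model

In this section $x_i=i/n$, $\gamma=1$, and all true change-points are jumps. Thus $\lambda=2/3$. Put $\rho=n^{-1/3}$.

A *site* $e$ is one of the $2(\kappa_0+1)$ ends of the true segments. It has a location $\tau(e)$ and a true line $p_e$ with slope $b_e^0$. An *allocation* assigns $m_e\ge0$ superfluous segments to each site, with $\sum_em_e=m$. Each of these segments is given a scaled length $w_i>0$, a slope $b_i\in\mathbb R$ and a scaled level $\zeta_i\in\mathbb R$. Let $\omega$ denote these $3m$ variables.

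At site $e$, lay the $m_e$ intervals of lengths $w_i$ end to end, starting from $0$. Move to the right if $e$ is a left end, and to the left otherwise. Define
$$G_e(u)=\zeta_i+(b_i-b_e^0)u\quad\text{on the $i$th interval},\qquad G_e(u)=0\quad\text{elsewhere}.$$

Let $\pi^*(\omega)$ be the value of $\pi_k$ at the following degenerate parameter. The principal segments equal the true ones. Each superfluous segment has length zero, sits at its site, and has the line of slope $b_i$ through $(\tau(e),p_e(\tau(e)))$. Let $\pi^0$ be the value of $\pi_{\kappa_0}$ at the truth. With independent two-sided standard Brownian motions $W_e$, put $T_0=1$ and
$$T_m=\frac1{\pi^0}\sum_{\text{allocations}}\int\pi^*(\omega)\exp\Big[\sum_e\Big\{\int G_e\,dW_e-\frac12\int G_e^2\,du\Big\}\Big]d\omega .\tag{6}$$

To remove the logarithmic factors from (5), we need a bound on $\ell$ that does not grow with $n$. For $\|g\|\le\log n$, let
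$$M=M(f)=\max\{2,\ \|g\|,\ h_i/\rho,\ \rho/h_i\ \ (i=1,\dots,m)\}.$$

**Lemma 4.** *For each $\eta>0$ there are random variables $\xi_n=O_p(1)$ such that $\ell(g)\le\xi_nM^\eta$ for all $k\le K$ and all $f$ with $\|g\|\le\log n$.*

**Theorem 3.** *We have $0<T_m<\infty$ almost surely and, jointly for $1\le m\le K-\kappa_0$,*
$$n^{2m/3}BF_{\kappa_0+m}\xrightarrow{d}T_m .$$
*Moreover, let $D_n\to\infty$. Consider the event that every knot is within $D_nn^{-1/3}$ of $\{\tau_0,\dots,\tau_{\kappa_0+1}\}$ and every segment has length at least $n^{-1/3}/D_n$. Given $k=\kappa_0+m$, its posterior probability tends to one in probability.*

**Proof.** We follow the localization scheme of Ibragimov and Has'minskii (1981).

*Step 1: large values of $M$ are negligible.* Direct integration of (3) gives, for $D\ge1$,
$$\int_0^1v(h)\,dh\le Cn^{-\lambda},\qquad\int_{(0,1)\setminus(\rho/D,\,\rho D)}v(h)\,dh\le Cn^{-\lambda}D^{-1/2}.\tag{7}$$
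Fix $\xi\ge1$ and $0<\eta<1$. On the event $\xi_n\le\xi$, every $f$ with $D\le M<2D$ satisfies $\ell(g)\le u:=\xi(2D)^\eta$. Put $R=2\sqrt u$, which is less than $D$ when $D$ is large. If $\|g\|\le R$ and $M\ge D$, then some $h_i$ lies outside $(\rho/D,\rho D)$.

By Lemma 3(iii), Lemma 2(i) and (7), the expected contribution of $\{D\le M<2D\}$ to $Z_k1_{\{\xi_n\le\xi\}}$ is at most
$$\Pi_k(\|g\|\le R\wedge\log n,\ M\ge D)+\int_{R<\|g\|\le\log n}e^{-\|g\|^2/32}d\Pi_k\le Cn^{-\Lambda_k}\big(R^CD^{-1/2}+e^{-R^2/64}\big).$$
The constant $C$ does not depend on $\eta$, so we may choose $\eta$ with $\eta C\le1/2$. The bound is then summable over dyadic $D$. Since $\xi$ is arbitrary, for every $\delta>0$,
$$\lim_{D\to\infty}\limsup_{n\to\infty}P\Big(n^{\Lambda_k}\int_{\|g\|\le\log n,\ M\ge D}e^{\ell(g)}d\Pi_k>\delta\Big)=0.\tag{8}$$
The contribution of $\{M<D\}$ has mean at most $CD^Cn^{-\Lambda_k}$. Hence $n^{\Lambda_k}Z_k=O_p(1)$.

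*Step 2: local coordinates.* Write the $r$th principal line as $p_r+n^{-1/2}z_r$, where $z_r$ is linear, and let $z$ equal $z_r$ on the $r$th true segment. Write $s_r=(\lfloor n\tau_r\rfloor+\nu_r)/n$. For a given allocation, lay the superfluous segments, with lengths $\rho w_i$, starting from the corresponding $s_r$ or from $0$ or $1$. Write their lines as
$$p_e(\tau(e))+\rho\zeta_i+b_i(x-\tau(e)).$$
The Jacobian of the map from $(z,\nu,\omega)$ to $(\mathbf t,\theta)$ is $n^{-(\kappa_0+1)}n^{-\kappa_0}\rho^{2m}=n^{-\Lambda_k}$.

Let $\mathcal B_D$ be the box on which $1/D\le w_i\le D$ and all other coordinates lie in $[-D,D]$. For large $n$, the boxes of the different allocations are mapped injectively onto disjoint sets, on which $\|g\|$ is bounded. Conversely, by Lemma 1 and Lemma A.1 of the Appendix, $\{M<D\}$ is covered by the images of the boxes $\mathcal B_{D'}$, for some $D'$ that does not depend on $n$.

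On a box, $\pi_k\to\pi^*(\omega)$ uniformly, and
$$g(x)=n^{-1/2}z(x)+\sum_r d_r(x)+\sum_e\rho\,G_e\Big(\frac{x-\tau(e)}\rho\Big)+\text{a term of norm }o(1).\tag{9}$$
If $\nu_r\ge0$, the vector $d_r$ equals $p_{r-1}(\tau_r)-p_r(\tau_r)$ at the first $\lfloor\nu_r\rfloor$ design points to the right of $\tau_r$. If $\nu_r<0$, it equals the negative of this number at the last $|\lfloor\nu_r\rfloor|$ design points not exceeding $\tau_r$. It is zero elsewhere.

Inner products between terms of different types in (9) are $O(n^{-1/6})$, and terms from different sites have disjoint supports. Inner products between the $d_r$ do not depend on $n$. The remaining inner products are convergent Riemann sums, because the scaled design has mesh $\rho^2$. Hence the finite-dimensional distributions of the Gaussian field $\ell$ converge, jointly in $k$ and in the allocation, to those of
$$\ell_0(z,\nu)+\sum_e\Big\{\int G_e\,dW_e-\frac12\int G_e^2\,du\Big\}.$$
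The field $\ell_0$ is the same for every $k$ and every allocation.

*Step 3: convergence of the integrals.* On a box, the second moment of $\pi_ke^\ell$ is bounded, since $Ee^{2\ell(g)}=e^{\|g\|^2}$. Approximate the integral over the box by its volume times the average of the integrand at $S$ independent uniform points. The $L^2$ error is $O(S^{-1/2})$, uniformly in $n$ and also for the limit field. For fixed $S$, the averages converge jointly in distribution by Step 2. Therefore the integrals over boxes converge jointly as well; compare Cremers and Kadelka (1986).

As the boxes increase, the limiting integrals, summed over allocations, increase to $\pi^0YT_m$, where $Y=\int e^{\ell_0}dz\,d\nu$. These limits are positive. They are finite because $n^{\Lambda_k}Z_k=O_p(1)$. By (8) and Theorem 3.2 of Billingsley (1999),
$$n^{\Lambda_{\kappa_0+m}}Z_{\kappa_0+m}\xrightarrow{d}\pi^0YT_m\qquad\text{jointly for }0\le m\le K-\kappa_0 .$$
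Taking ratios and using (4) proves the limit law.

Finally, (8) and Lemma 3(ii) show that the posterior concentrates on $\{\|g\|\le\log n,\ M\le\sqrt{D_n}\}$. By Lemma 1(ii), this implies the last assertion. ∎

## 4 Bayes Factors in Constrained Model

Suppose now that $f_0$ and the functions in (1) are continuous. All true change-points are then kinks, and $\theta=(a_0,b_0,\dots,b_k)$. Assumption 2 is imposed on this vector. It covers nondegenerate normal priors for the coefficients in the usual form $\beta_0+\beta_1x+\sum_j\delta_j(x-t_j)^+$. Replace (2) and (3) by
$$\lambda=\min\Big\{\frac\gamma{\alpha+2},\frac12\Big\},\qquad\Lambda_k=1+\kappa_0+\lambda(k-\kappa_0),\qquad v(h)=\min\{1,(nh^{\alpha+2})^{-1/2}\}.\tag{10}$$
With these definitions Lemmas 1–3 remain true, and so does Lemma 4 when $x_i=i/n$. The Appendix treats both models.

**Theorem 4.** *In the constrained model, for $\kappa_0\le k\le K$,*
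$$-2\log L_k=n\log\|y-f_0\|^2+\{2+2\kappa_0+2\lambda(k-\kappa_0)\}\log n+O_p(\log\log n).$$
*Furthermore, $P(\hat\kappa<\kappa_0)=O(n^{-2})$ and $P(\hat\kappa>\kappa_0)=n^{-\lambda+o(1)}$. When $\alpha=\gamma=1$, a superfluous joinpoint costs $\frac23\log n$, and the over-fitting probability is $n^{-1/3+o(1)}$.*

**Proof.** The proofs of Theorems 1 and 2 use the model only through Lemmas 1–3. ∎

For the limit distribution, the sites are now the $\kappa_0+2$ points $\tau_0,\dots,\tau_{\kappa_0+1}$. The vector $\omega$ consists of the $2m$ variables $w_i$ and $b_i$, and continuity determines the levels as follows.

At the site $0$, lay the intervals to the right of the origin. Let $G_e$ be continuous on $[0,\infty)$, with slope $b_i-b_0^0$ on the $i$th interval and value zero beyond the last one. Set $G_e(u)=0$ for $u<0$. The site $1$ is treated symmetrically.

At an interior site $\tau_r$, lay the intervals from left to right, starting at
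$$u_0=\frac{\sum_i(b_i-b_r^0)w_i}{b_r^0-b_{r-1}^0},\tag{11}$$
where the sum is over the segments at that site. This is the only starting point for which there is a continuous function $F$ that equals $b_{r-1}^0u$ to the left of the intervals, has slope $b_i$ on the $i$th interval, and equals $b_r^0u$ to their right. Put $G_e(u)=F(u)-b_{r-1}^0u$ for $u<0$, and $G_e(u)=F(u)-b_r^0u$ for $u\ge0$.

Define $T_m$ by (6), using these sites and functions.

**Theorem 5.** *In the constrained model with $x_i=i/n$ and $\gamma=1$, we have $0<T_m<\infty$ almost surely and, jointly for $1\le m\le K-\kappa_0$,*
$$n^{m/3}BF_{\kappa_0+m}\xrightarrow{d}T_m .$$
*The last assertion of Theorem 3 also holds.*

**Proof.** The bounds (7) hold for the function $v$ in (10), with $\lambda=1/3$. Thus Step 1 of the proof of Theorem 3 is unchanged.

In Step 2, use the coordinates $(z,\omega)$. By (12) in the Appendix, they determine the knots, and the Jacobian is
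$$(1+o(1))\,n^{-(\kappa_0+1)}\rho^m\prod_{r=1}^{\kappa_0}|b_r^0-b_{r-1}^0|^{-1}.$$
On a box, continuity places the first knot near $\tau_r$ at $\tau_r+\rho u_0+O(n^{-1/2})$, with $u_0$ as in (11). Hence (9) holds without the terms $d_r$: the remainder is $O(n^{-1/2})$ at $O(n^{2/3})$ design points and zero elsewhere.

The rest of the proof applies with $Y=\prod_r|b_r^0-b_{r-1}^0|^{-1}\int e^{\ell_0}dz$, which again cancels in the ratios. ∎

**Example.** Let $f_0=0$, let the intercept and slopes have independent $N(0,1)$ priors, and let the joinpoint be uniform. Integrating out the superfluous slope shows that the Bayes factor for one joinpoint against none satisfies
$$n^{1/3}BF_1\xrightarrow{d}\sum_{e=1}^2\int_0^\infty\frac1{\sqrt{1+w^3/3}}\exp\left\{\frac{\big(\int_0^wW_e(u)\,du\big)^2}{2(1+w^3/3)}\right\}dw .$$

## 5 Discussion

The Bayes factor charges different amounts for true and superfluous change-points, so no single coefficient $d$ describes it. The value $d=4$ of Kim and Kim (2016) is exactly the cost of a true jump. For a superfluous change-point, the cost $2\lambda$ is at most $2$ in the unconstrained model and at most $1$ in the constrained model, whatever the values of $\alpha$ and $\gamma$. It is thus at least one unit below that of the traditional BIC. Harsher criteria may well be preferable, but under these priors their extra protection against over-fitting does not come from the Bayes factor.

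The results also quantify the role of the $x$-configuration. Take uniform knots and a design density that vanishes like $x^{\alpha-1}$ at an endpoint. The two coefficients are then $\min\{4/(\alpha+2),2/\alpha\}$ and $2/(\alpha+2)$. Both can be arbitrarily small, even though the design is regular near every true change-point. For equally spaced designs, Theorems 3 and 5 show that superfluous segments contain on the order of $n^{2/3}$ observations. Requiring a minimum of $o(n^{2/3})$ observations per segment therefore leaves the limits unchanged.

We have assumed Gaussian errors, a fixed $K$, and coefficient priors that do not depend on the design. In particular, $g$-priors are not covered, since they widen the prior of a slope as its segment shrinks. Limit distributions for $\alpha>1$ or $\gamma>1$, and the accuracy of the expansions in short series, remain to be studied.

## Appendix: Proofs of Lemmas

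A *piece* is an interval of the partition generated by the knots together with the true change-points, as in Yao (1988) and Liu et al. (1997). The function $g$ is linear on each piece.

**Lemma A.1.** *Let $R$ be admissible and $\|g\|\le R$. Suppose that $g$ is linear on an interval $I$ of length $h$. If $nh^\alpha\ge CR^2$, then*
$$\sup_I|g|+h|g'|\le CR(nh^\alpha)^{-1/2}.$$
*If $I\subset[\tau_1/2,1]$, the same statement holds with $\alpha$ replaced by $1$.*

**Proof.** Each outer third of $I$ has $\mu$-measure at least $(h/3)^\alpha$, and hence contains at least $cnh^\alpha$ design points. Each therefore contains a point at which $|g|\le CR(nh^\alpha)^{-1/2}$. These two points are at least $h/3$ apart, which gives the bound. In the second case, the thirds have measure at least $ch$. ∎

**Lemma A.2.** *Let $x_i=i/n$ and $0<\eta<1/2$. There are $\xi_n=O_p(1)$ such that the following hold for all $r$.*

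*(a) If $D\ge1$, $w\ge\rho^2$, and $I\subset[\tau_r-D\rho,\tau_r+D\rho]$ is an interval of length at most $\rho w$, then $\rho\,|\sum_{x_i\in I}\epsilon_i|\le\xi_nD^{2\eta}w^{1/2-\eta}$.*

*(b) If $I$ is an interval with endpoint $\tau_r$, then $\|P_I\epsilon\|^2\le\xi_n^2(1+N(I))^\eta$.*

**Proof.** The partial sums of $\rho\epsilon_i$ started at $\tau_r$ have the law of a two-sided Brownian motion sampled on a grid of mesh $\rho^2$. Let $X_j$ be the Hölder seminorm of order $1/2-\eta$ of this motion on $[-2^{j+1},2^{j+1}]$. By scaling, $EX_j=2^{j\eta}EX_0<\infty$. Thus $\sum_{j\ge0}2^{-2j\eta}X_j$ has finite mean, and a constant multiple of it serves in (a).

For (b), each value of $N(I)$ arises from a bounded number of sets of design points. Also $\|P_I\epsilon\|^2$ is chi-square with at most two degrees of freedom. The bound therefore fails for a given $\xi$ with probability at most $C\sum_{N\ge0}\exp\{-\xi^2(1+N)^\eta/2\}$, which tends to zero as $\xi\to\infty$. ∎

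### Proof of Lemma 1

The overlap of the $r$th principal segment with $(\tau_r,\tau_{r+1}]$ has length at least $c$. Lemma A.1 then gives the bound in (i). Since $p_{r-1}\ne p_r$ and $R\le\log n$, consecutive principal segments are different. They are ordered from left to right, so all of them are distinct.

For (ii), put $h=C_1R^2/n$ at a jump and $h=C_1Rn^{-1/3}$ at a kink. Suppose that no knot is within $h$ of $\tau_r$, and apply the second part of Lemma A.1 on each side of $\tau_r$. At a jump, both one-sided limits of $g$ are at most $CC_1^{-1/2}$ in absolute value. At a kink, both slopes of $g$ are at most $CC_1^{-3/2}$ in absolute value. But $f$ is linear across $\tau_r$, so $g$ has the same jump and the same change of slope as $-f_0$. This is a contradiction when $C_1$ is large.

Principal segment $r-1$ starts to the left of $\tau_r-c$, and principal segment $r$ ends to the right of $\tau_r+c$. The knot just found therefore separates them. ∎

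### Proof of Lemma 2

The function $h^\gamma v(h)$ increases up to $n^{-1/\alpha}$, and is a power function between consecutive points of $\{n^{-1/\alpha},n^{-1/(\alpha+2)},1\}$. Its maximum on $(0,1]$ is thus attained at one of these points, say $h_*$. In the constrained model we take one of the last two. Evaluation at the three points gives, in both models,
$$h_*^\gamma v(h_*)=n^{-\lambda},\qquad\int_0^1h^{\gamma-1}v(h)\,dh\le Cn^{-\lambda}\log n .$$

**(i)** Fix the indices of the principal segments and of the knots $s_r$. There are boundedly many choices. The map $\mathbf t\mapsto(s_1,\dots,s_{\kappa_0},\mathbf h)$ is affine with determinant $\pm1$. The prior density is at most $C\prod_ih_i^{\gamma-1}\prod_l(1+\theta_l^2)^{-1}$.

A superfluous segment of length $h$ contains a piece of length at least $h/(\kappa_0+1)$. If $nh^\alpha\ge CR^2$, Lemma A.1 places its slope within $CR(nh^{\alpha+2})^{-1/2}$ of one of the true slopes. Given the slope and the knots, it confines the intercept to an interval of length $CR(nh^\alpha)^{-1/2}$. Integration over the free coefficients of this segment thus contributes at most $CR^2v(h)$ in either model. If $nh^\alpha<CR^2$, the same bound holds because $v(h)\ge cR^{-2}$.

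In the unconstrained model, Lemma 1 shows that each principal line contributes at most $CR^2/n$. Each $s_r$ contributes at most $CR^2/n$ at a jump and $CRn^{-1/3}$ at a kink. The product of these factors is at most $CR^Cn^{-\Lambda_{\kappa_0}}$.

In the constrained model, write the principal lines as $A_r+B_rx$. Continuity means that $a_j-a_{j-1}=-(b_j-b_{j-1})t_j$. Summing these relations gives
$$A_0=a_0+\phi_0,\qquad A_r-A_{r-1}=-(B_r-B_{r-1})s_r+\phi_r,\tag{12}$$
where the $\phi_r$ depend only on $\mathbf h$ and the slopes. For fixed $\mathbf h$ and slopes, the map $(a_0,s_1,\dots,s_{\kappa_0})\mapsto(A_0,\dots,A_{\kappa_0})$ is therefore affine, with absolute determinant $\prod_r|B_r-B_{r-1}|\ge c$. Each $A_r$ and each $B_r$ is confined to an interval of length $CRn^{-1/2}$. Together they contribute at most $CR^Cn^{-(\kappa_0+1)}$. This proves (i).

**(ii)** Put $q=(nh_*^\alpha)^{-1/2}$, so that $n^{-1/2}\le q\le1$. Let $\delta_n=(\log n)^{-C_1}$ with $C_1$ large. Consider the parameters that satisfy the following conditions.

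- The principal coefficients are within $\delta_nn^{-1/2}$ of the true ones.
- All superfluous segments lie at the left end and have lengths in $(\delta_nh_*,2\delta_nh_*)$. Their slopes are within $\delta_n\min(1,q/h_*)$ of $b_0^0$.
- In the unconstrained model, their intercepts are within $\delta_nq$ of $a_0^0$. The knot $s_r$ splits the design as $\tau_r$ does at a jump, and is within $\delta_nn^{-1/3}$ of $\tau_r$ at a kink.

In the constrained model, the $s_r$ are determined by (12) and are within $C\delta_nn^{-1/2}$ of the $\tau_r$. In both models $\pi_k\ge c$ on this set, so its prior mass is at least
$$(\log n)^{-C}n^{-\Lambda_{\kappa_0}}\{h_*^\gamma v(h_*)\}^m=(\log n)^{-C}n^{-\Lambda_k}.$$

The superfluous segments contain at most $Cq^{-2}\log n$ design points, and $|g|\le C\delta_nq$ on them. The other design points contribute at most $C\delta_n^2$ to $\|g\|^2$. Hence $\|g\|^2\le C\delta_n^2\log n\le(\log n)^{-2}$.

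**(iii)** If $h_*=n^{-1/(\alpha+2)}$, put $x_*=h_*\log n$. If $h_*=1$, put $x_*=(\log n)^{-4}$. In these two cases let $\psi=\beta(x_*-x)^+$, with $\beta>0$ chosen to give the required norm. Since $\|(x_*-x)^+\|^2\ge cnx_*^{\alpha+2}$, we have $\beta=O(1)$ and $\beta h_*\le q(\log n)^C$.

If $h_*=n^{-1/\alpha}$, then $q=1$ and the model is unconstrained. The interval $(h_*(\log n)^2,2h_*(\log n)^2)$ contains at most $(\log n)^C$ design points. Choose $x_*$ in it at distance at least $h_*(\log n)^{-C}$ from every design point. Let $\psi=\beta1_{\{x\le x_*\}}$, again with the required norm. Then $\beta=O(1)$, because $N((0,x_*])\ge\log n$.

Now use the construction in (ii) with $m=1$ and two changes. Take $|t_1-x_*|\le\delta_nh_*$, and center the tolerances for the first line at the first line of $f_0+\psi$. At the design points in $(0,2x_*]$ we then have $|g-\psi|\le\delta_nq(\log n)^C$, and there are at most $q^{-2}(\log n)^C$ such points. These exponents $C$ do not depend on $C_1$, so $\|g-\psi\|\le1/\log n$ when $C_1$ is large. Since $t_1\ge h_*(\log n)^{-C}$, the prior mass is bounded below as in (ii). ∎

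### Proof of Lemma 3

There are at most $n^2$ different nonzero projections $P_I$, and $P(\|P_I\epsilon\|^2>9\log n)\le n^{-9/2}$ for each. Together with the chi-square tail bound for $\|\epsilon\|^2$, this gives the probabilities in (i). The bound on $\langle\epsilon,\varphi\rangle$ follows from the Cauchy–Schwarz inequality on each linear piece of $\varphi$.

For (ii), note that
$$\|\epsilon\|^n/\|y-f\|^n=\{1-2\ell(g)/\|\epsilon\|^2\}^{-n/2}.$$
This is increasing in $\ell(g)$. On $E_n$ it equals $(1+o(1))e^{\ell(g)}$, uniformly for $|\ell(g)|\le(\log n)^2$. By (i), this range includes all $g$ with $\|g\|\le\log n$, while $\ell(g)\le-(\log n)^2/3$ for all other $g$.

For (iii), $e^{\ell(g)}$ is the density of a normal shift under which $\ell(g)\sim N(\|g\|^2/2,\|g\|^2)$. The truncated expectation is therefore
$$\Phi(u/\|g\|-\|g\|/2)\le\Phi(-\|g\|/4)\le e^{-\|g\|^2/32},$$
where $\Phi$ is the standard normal distribution function. ∎

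### Proof of Lemma 4

Put $R=\max(1,\|g\|)\le M$. It suffices to show, for every $\eta\in(0,1/2)$, that
$$|\langle\epsilon,g\rangle|\le O_p(1)\,M^{3\eta}R\quad\text{uniformly in }f,\tag{13}$$
since this implies $\ell(g)\le O_p(1)M^{6\eta}$. For $M>n^{1/100}$, (13) follows from Lemma 3(i). Assume from now on that $M\le n^{1/100}$.

On the $r$th true segment, let $g_1$ be the $r$th principal line minus $p_r$. Then $g_1$ belongs to a fixed space of dimension $2\kappa_0+2$, and $\sup|g_1|\le CRn^{-1/2}$. Hence $|\langle\epsilon,g_1\rangle|\le O_p(1)R$.

By Lemma 1, every knot is within $CM\rho$ of some $\tau_r$. The same is therefore true of every piece $I$ on which $g-g_1$ is not zero. Let such a piece have length $\rho w$, and put $\bar w=\max(w,1/M)$. If $w\ge1/(2M)$, Lemma A.1 gives
$$\sup_I|g|\le CR\rho\,\bar w^{-1/2}.\tag{14}$$

Suppose instead that $w<1/(2M)$. All segments of $f$ have length at least $\rho/M$. Thus $I$ has an interior change-point $\tau_r$ as an endpoint, and the same segment has a piece $I'$ of length at least $\rho/(2M)$ on the other side of $\tau_r$. By Lemma A.1, the linear extension of $g$ from $I'$ is bounded on $I$ by $CR\rho M^{1/2}=o(1)$. On $I$, the function $g$ differs from this extension by $\pm(p_r-p_{r-1})$.

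- At a kink, this difference is $O(\rho)$, so (14) still holds.
- At a jump, it follows that $|g|\ge c$ on $I$, so $N(I)\le CR^2\le CM^2$. Lemma A.2(b) then bounds the contribution of $I$ to $|\langle\epsilon,g-g_1\rangle|$ by $C\xi_nM^\eta R$.

It remains to treat the pieces that satisfy (14). Since $\rho\bar w\le1$, that bound also holds for $g-g_1$. This function is monotone on $I$. Summation by parts and Lemma A.2(a) therefore bound the contribution of $I$ by
$$C\cdot R\rho\,\bar w^{-1/2}\cdot\rho^{-1}\xi_nM^{2\eta}\bar w^{1/2-\eta}\le C\xi_nM^{3\eta}R .$$
There are at most $2K+1$ pieces, and (13) follows. ∎
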